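\documentclass{amsart}
\usepackage{hyperref}
\usepackage{algpseudocode}

\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\bu{\mathbf{u}}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\fl}{fl}

\begin{document}

\title[A Short Analysis of the Correctly Rounded Newton Step]{A Short Analysis of the Correctly Rounded Newton Step for the Reciprocal Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borges used the fused multiply-add (FMA) to compute a correctly rounded Newton correction for the reciprocal square root, and showed that the compensated result is {\em weakly rounded}. His proof combines an asymptotic error analysis with two quoted theorems on the exactness of remainders. We give a short proof that starts from the definition of a floating-point number and quotes nothing. After scaling, both remainders are multiples of $\bu^2$ of magnitude at most $\bu$, where $\bu$ is the unit roundoff. This one observation leads to both conclusions, with explicit constants. We then show that weak rounding by itself requires no exactness at all, and so extends to other starting values.
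\end{abstract}


\maketitle

A floating-point division followed by a square root gives a good estimate of $1/\sqrt{x}$, and a carefully arranged Newton step makes it almost perfect. Borges \cite{BorgesFast,Borges} found such an arrangement. He proved that its correction term is correctly rounded and that its result is weakly rounded. The proof estimates the error of the starting value, expands the Newton correction in terms of that error, and propagates the rounding errors through the expansion. It then appeals to two theorems \cite[Theorems 4.9 and 4.10]{FPHB} saying that the remainders of division and of square root are floating-point numbers (see also \cite{Markstein,BWKM,BD}). In this paper we show how to reach the same conclusions by looking only at the two remainders. The bounds that make them exact also control the Newton step, so the error of the starting value never has to be estimated.

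The algorithm and the result belong to Borges, and our tools are standard. In particular, scaling by powers of four is the usual range reduction, and the classical exactness theorems rest, as our argument does, on the fact that a small multiple of a power of two is a floating-point number. Our contribution is the shorter route. The closest later work we know of is that of Borges, Jeannerod and Muller \cite{BJM}, who obtain attainable error bounds for this algorithm and a third order variant, and determine when they fail to round correctly in single and double precision. We do not attempt those finer results. We have not had access to their proofs, so the detailed comparison we make is with \cite{Borges}.

We work throughout in radix~2 with rounding to nearest. As in \cite{BorgesFast}, the exponent range is taken to be unbounded, so the results apply to IEEE 754 arithmetic in the absence of underflow and overflow.

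\section{Mathematical Preliminaries}

Fix a precision $p \geq 2$ and let $\bu = 2^{-p}$. The set of floating-point numbers is
$$
\F = \{ n2^e : n,e \in \Z,\ |n| \leq 2^p \},
$$
and $\fl(t)$ denotes the member of $\F$ nearest to $t$, with ties going to even. The map $\fl$ is monotone and commutes with multiplication by powers of two. The operation {\tt fma(a,b,c)} returns $\fl(ab+c)$.

The members of $\F$ in $[2^e,2^{e+1}]$ are the multiples of $2^{e+1}\bu$ in that interval. Hence every floating-point number that is at least $2^e$ is a multiple of $2^{e+1}\bu$. Writing $\ulp(t) = 2^{e+1}\bu$ for $2^e \leq |t| < 2^{e+1}$, we also have
\begin{equation}
|\fl(t)-t| \leq \tfrac{1}{2}\ulp(t) \leq \bu|t|.
\label{model}
\end{equation}

An approximation to $s$ is {\em faithful} if it equals $s$ rounded up or $s$ rounded down. Borges calls a result {\em weakly rounded} when its relative error is at most $\bu+O(\bu^2)$, with the understanding that it is faithful and can be incorrectly rounded only when $s$ is very near a {\em midpoint}, that is, the average of two consecutive members of $\F$. We shall verify all three properties.\footnote{The relative bound alone does not imply the other two. For instance, $1$ approximates $1-\bu \in \F$ with relative error $\bu+O(\bu^2)$ but is not faithful.}

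\section{Compensating the reciprocal square root}

Let $x \in \F$ be positive and let $s = 1/\sqrt{x}$. Newton's method replaces an estimate $y>0$ of $s$ by $y+y\bar{\nu}$, where
$$
\bar{\nu} = \frac{1-xy^2}{2}.
$$
The error of this step can be bounded in terms of $\bar{\nu}$ itself. Put $t = y/s$, so that $2\bar{\nu} = 1-t^2$. The error has the classical factorization\footnote{See \cite[Section 3.5.1]{BZ} for a textbook treatment of this iteration.}
$$
s-(y+y\bar{\nu}) = s\left(1-\tfrac{3}{2}t+\tfrac{1}{2}t^3\right) = s(1-t)^2\left(1+\tfrac{1}{2}t\right),
$$
and since $1+\frac{1}{2}t \leq (1+t)^2$ we get, for every $y>0$,
\begin{equation}
0 \leq s-(y+y\bar{\nu}) \leq 4s\bar{\nu}^2.
\label{newton}
\end{equation}

Borges takes $r = \fl(1/x)$ and $y = \fl(\sqrt{r})$, and evaluates $\bar{\nu}$ from the remainders of these two operations by means of the identity
\begin{equation}
2\bar{\nu} = (1-xr) - x(y^2-r).
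\label{split}
\end{equation}
Here is his algorithm. We write $v$ for the computed correction and keep $\bar{\nu}$ for the exact one.

\begin{algorithm} Borges's compensation - {\tt rsqrtNewton(x)}
\hrule
\begin{algorithmic}
   \State {$r$ = 1/$x$}
   \State {$y$ = sqrt($r$)}
   \State {$h$ = $-0.5*x$}
   \State {$\sigma$ = fma($h$, $r$, $0.5$)}
   \State {$\tau$ = fma($y$, $y$, $-r$)}
   \State {$v$ = fma($h$, $\tau$, $\sigma$)}
   \State {$y_C$ = fma($y$, $v$, $y$)}
\end{algorithmic}
\hrule
\label{alg}
\end{algorithm}

The result to be proved is the following explicit form of the main result of \cite{Borges}. {\em For every positive $x \in \F$, the correction in Algorithm \ref{alg} is correctly rounded,
\begin{equation}
v = \fl(\bar{\nu}),
\label{correct}
\end{equation}
and the output is weakly rounded:
\begin{equation}
|y_C-s| \leq \left(\tfrac{1}{2}+56\bu\right)\ulp(s) \leq \left(\bu+112\bu^2\right)s.
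\label{weak}
\end{equation}
Moreover, $y_C = \fl(s)$ unless $s$ is within $28\bu\ulp(s)$ of a midpoint, and $y_C$ is faithful whenever $p \geq 7$, which covers every IEEE 754 binary format.}

\subsection{Error Analysis}

Multiplying $x$ by $4$ leaves $\sigma$, $v$ and $\bar{\nu}$ unchanged and halves $y$, $y_C$ and $s$. We may therefore assume that $1 < x \leq 4$. Then $r \in [\frac14,1]$, both $\sqrt{r}$ and $y$ lie in $[\frac12,1]$, and $s \in [\frac12,1)$, so that $\ulp(s) = \bu$. By \eqref{model}, and because $\F$ has spacing $\bu$ on $[\frac12,1]$, the two remainders satisfy
\begin{equation}
|1-xr| \leq \bu, \qquad |y^2-r| = |y-\sqrt{r}|\,(y+\sqrt{r}) \leq \frac{\bu}{2}\cdot 2 = \bu.
\label{key}
\end{equation}

Now $x$, $r$ and $y$ are multiples of $2\bu$, $\bu/2$ and $\bu$ respectively, so each remainder has the form $n\bu^2$ with $n \in \Z$. By \eqref{key} we have $|n| \leq 2^p$, and so both are in $\F$ by definition. Halving is exact, hence
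$$
h = -x/2, \qquad \sigma = (1-xr)/2, \qquad \tau = y^2-r.
$$
By \eqref{split}, $h\tau+\sigma = \bar{\nu}$. This proves \eqref{correct}.

The same relations \eqref{split} and \eqref{key} give $|\bar{\nu}| \leq \frac{5}{2}\bu$. Let $z = y+yv$, so that $y_C = \fl(z)$. Since $s,y \leq 1$, it follows from \eqref{newton} and \eqref{correct} that
\begin{equation}
|z-s| \leq 4\bar{\nu}^2 + |v-\bar{\nu}| \leq 25\bu^2 + \tfrac{5}{2}\bu^2 < 28\bu^2.
\label{close}
\end{equation}
Finally, $y_C$ is at least as close to $z$ as $\fl(s)$ is, so
\begin{equation}
|y_C-s| \leq |\fl(s)-z| + |z-s| \leq |\fl(s)-s| + 2|z-s|.
\label{best}
\end{equation}
Together with \eqref{close} and \eqref{model}, this proves \eqref{weak}.

The two remaining assertions can be read off from these bounds. If $\fl(z) \neq \fl(s)$, then the closed interval between $z$ and $s$ contains a midpoint, which is within $28\bu^2 = 28\bu\ulp(s)$ of $s$. For faithfulness, let $f \in [\frac12,1]$ be $s$ rounded in the direction of $y_C$. Then \eqref{best} gives $|y_C-f| = |y_C-s|-|f-s| < 56\bu^2$. For $p \geq 7$ this is less than $\bu/2$, and no other member of $\F$ is that close to $f$. Hence $y_C = f$, and the proof is complete. \qed

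\subsection{Other Starting Values}

Square root free methods supply a different $y$, for which $y^2-r$ need not be in $\F$. Although the proof above does not need it, we note that weak rounding survives this. The Newton step requires only that $v$ have a small {\em absolute} error, and cancellation does no harm to absolute errors.

Replace the second line of Algorithm \ref{alg} by any positive $y \in \F$ with $|\bar{\nu}| \leq \frac12$, and put $\mu = |\bar{\nu}|+\bu \leq 1$. Let $a = (1-xr)/2$, so that $|a| \leq \bu/2$. By \eqref{split} and \eqref{model}, the numbers $\sigma$ and $h\tau$ approximate $a$ and $\bar{\nu}-a$ with relative error at most $\bu$. Therefore
$$
|h\tau+\sigma-\bar{\nu}| \leq \bu\left(|a|+|\bar{\nu}-a|\right) \leq \bu\mu.
$$
In particular $|h\tau+\sigma| \leq \mu$, and one more rounding gives $|v-\bar{\nu}| \leq 2\bu\mu$. Since $xy^2 \leq 2$ we have $y \leq 2s$, so \eqref{newton} yields $|z-s| \leq 4s\bar{\nu}^2+4s\bu\mu \leq 4s\mu^2$. By \eqref{best},
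\begin{equation}
|y_C-s| \leq |\fl(s)-s| + 8s\left(|\bar{\nu}|+\bu\right)^2.
\label{general}
\end{equation}
Thus every starting value with $xy^2 = 1+O(\bu)$ leads to a weakly rounded result. This includes the original one, for which $xy^2 = (1+\delta_1)(1+\delta_2)^2$ with $|\delta_1|,|\delta_2| \leq \bu$. Exactness of the remainders is needed only for \eqref{correct}.

\section{Conclusions}

Both the correct rounding of Borges's Newton correction and the weak rounding of his result follow from the pair of inequalities \eqref{key} and the factorization of a cubic. Once $x$ is scaled, the two remainders lie on one grid and obey one bound, so the separate exactness theorems for division and square root give way to the definition of $\F$, with no cases to distinguish. Measuring the Newton error by the residual then removes the error analysis of the starting value and the asymptotic expansions built on it. Our constants are not optimal, but the second order term in \eqref{weak} cannot be dropped: in the example $x = 1-2\bu$ of \cite{Borges}, the algorithm returns $1$, with relative error $1-\sqrt{1-2\bu} > \bu$.

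\end{document}
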